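# Markov Decision Processes with a Constrained Stopping Time: Optimal pairs without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stopped Markov decision process with finite states and actions under the constraint $\mathbb E\tau\le\alpha$, and ask whether the randomization in Horiguchi's optimal pair of policy and stopping time is needed. Let $L$ be the largest mean stopping time of a deterministic stationary pair that stops almost surely from every state. If the law of motion has no deterministic cycle and $\alpha\ge 2L$, then whenever an optimal pair exists there is a nonrandomized one, in general history dependent. The factor 2 is sharp and the condition on cycles is necessary. If, in addition, every stationary policy is irreducible, then every occupation measure of sufficiently large mass is generated by a nonrandomized pair. Once a single absorbing state is allowed, the existence of a nonrandomized optimal pair becomes undecidable. In an arbitrary finite model an optimal pair may fail to exist, but if one exists, a stationary pair with at most one randomization in total is optimal.

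**Key words:** Stopped Markov decision process, constrained stopping time, nonrandomized pair, occupation measure, undecidability.

## 1 Introduction

Optimal stopping under a bound on the expected stopping time goes back to Nachman [18] and Kennedy [16]. Horiguchi [12] treated the problem with a choice of actions. The main theorem there, [12, Theorem 4.3], asserts that a finite model has an optimal stationary pair in which the policy randomizes in at most one state and the stopping time in at most one state; see [13] for several constraints. For constrained Markov decision processes the usual bound is one randomization per constraint (cf. [1, 10, 20, 21]), and López-Caro et al. [17] have recently extended it to nonstationary Borel models. Piunovskiy and Zhang [19] obtain optimal finite mixtures of deterministic stationary policies in models that include stopping.

For total rewards, randomization is known to be removable in atomless uniformly absorbing models [7, 9], but no finite model is atomless. The closest results for finite models known to us trade randomization for memory when the horizon is not controlled: Ross [20] treats long-run averages, and Sorin [22] treats repeated games with patient players. Chen and Feinberg [3] develop dynamic programming over nonrandomized policies. Cox and Obłój [6] show that nonrandomized stopping of a random walk can produce fractal sets of laws.

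In this paper we lower the number of randomizations in [12] from two to one for every solvable problem (Theorem 4.1). We lower it to zero for every solvable problem without deterministic cycles once $\alpha$ reaches a sharp threshold that does not depend on the rewards (Theorem 4.2, the main result). The nonrandomized pair is in general not stationary. Under irreducibility and with a larger threshold, any number of criteria can be preserved (Theorem 3.1). Solvability has to be assumed, because the existence assertion of [12, Theorem 4.3] is false in general (Example 4.1).

With one absorbing state, no algorithm decides whether the remaining randomization can be removed (Theorem 4.3). Constrained optimization over deterministic stationary policies was known to be NP-hard [8], and undecidability was known for deterministic strategies in two-player games with several objectives [4]. We know of no earlier result of this kind for nonrandomized policies with one controller and one constraint. Our argument does not settle the related target discounted-sum problem [2].

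We now fix the notation. Let $S=\{1,\dots,N\}$ and $A=\{1,\dots,K\}$ be the state and action spaces, $p=(p_{ij}(a))$ the law of motion, $c(i,a)$ and $r(i)$ the running and terminal rewards, and $\beta$ the initial distribution. The state and action at time $t\ge1$ are $X_t$ and $\Delta_t$, and $H_t=(X_1,\Delta_1,\dots,X_t)$. A *pair* $(\pi,\tau)$ consists of a policy and a stopping time, both possibly randomized and history dependent. For $\alpha\ge1$ the problem is

$$\textbf{COP}:\quad\text{Maximize } J=\mathbb E\Big[\sum_{t=1}^{\tau-1}c(X_t,\Delta_t)+r(X_\tau)\Big]\quad\text{subject to }\mathbb E\tau\le\alpha .$$

We regard stopping as a further decision $0$, and put $\bar A=A\cup\{0\}$ and $p_{ij}(0)=0$. A pair is *nonrandomized* if its decision at time $t$ is a function of $H_t$. It is *Markov* if the law of that decision depends only on $(t,X_t)$, and *stationary* if it depends only on $X_t$.

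A nonrandomized stationary pair is a map $h:S\to\bar A$, called a *rule*. Its mean stopping times from $i$ and from $\beta$ are denoted by $T_i(h)$ and $T_\beta(h)$. A rule is *proper* if $T_i(h)<\infty$ for all $i$. The constant

$$L:=\max\{T_i(h): i\in S,\ h\text{ proper}\}$$

depends only on $p$. A *deterministic cycle* is a sequence $(i_1,a_1),\dots,(i_n,a_n)$ in $S\times A$, $n\ge1$, with $p_{i_ki_{k+1}}(a_k)=1$ for all $k$, where $i_{n+1}=i_1$. We call $p$ *irreducible* if $(p_{ij}(f(i)))$ is irreducible for every $f:S\to A$.

Section 2 collects facts on occupation measures and excursions. Section 3 constructs nonrandomized pairs with prescribed occupation measures. Section 4 treats optimal pairs and ends with the numerical example of [12].

## 2 Preliminaries

For a pair with $\mathbb E\tau<\infty$, we combine the running and stopped occupation measures of [12] into one *occupation measure* $x$ on $S\times\bar A$:

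$$x(i,a)=\sum_{t\ge1}\mathbb P(X_t=i,\Delta_t=a,\tau>t)\quad(a\in A),\qquad x(i,0)=\mathbb P(X_\tau=i).$$

Write $x(i)=\sum_{a\in\bar A}x(i,a)$, $|x|=\sum_i x(i)$ and $S_x=\{i:x(i)>0\}$. By [12, Lemmas 3.1 and 3.3],

$$\mathbb E\tau=|x|,\qquad J=J(x):=\sum_{i\in S,\,a\in A}c(i,a)x(i,a)+\sum_{i\in S}r(i)x(i,0),$$

$$x(j)=\beta(j)+\sum_{i,a}x(i,a)p_{ij}(a)\qquad(j\in S).\tag{2.1}$$

Let $Q$ be the set of nonnegative solutions of (2.1). We call $x\in Q$ *accessible* if every state of $S_x$ can be reached from the support of $\beta$ using only state-decision combinations in the support of $x$. The first two lemmas are of a standard type (cf. [15]).

**Lemma 2.1.** *An element $x\in Q$ is an occupation measure if and only if it is accessible. It is then generated by the stationary pair $\xi(a|i)=x(i,a)/x(i)$, which has finite mean stopping time from every state of $S_x$. If $\beta$ is strictly positive or $p$ is irreducible, every $x\in Q$ is accessible.*

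*Proof.* An occupation measure is accessible, since each state of $S_x$ ends a history of positive probability.

Conversely, let $x$ be accessible. By (2.1), $\xi$ does not leave $S_x$. Let $P$ be its substochastic matrix there. Iteration of (2.1) gives $\sum_n(\beta P^n)_j\le x(j)$. For each $i\in S_x$ some $(\beta P^n)_i$ is positive, so every row of $\sum_nP^n$ is finite. Hence $P^n\to0$ and $x(j)=\sum_n(\beta P^n)_j$.

The last assertion is clear for strictly positive $\beta$. In general, let $U$ be the set of states of $S_x$ that cannot be reached. Then $\beta(U)=0$, and no flow enters $U$ from outside. Summing (2.1) over $U$ shows that every decision used in $U$ keeps the process in $U$ with probability one. Since $U\ne S$, irreducibility forces $U=\emptyset$. ∎

**Lemma 2.2.** *Let $p$ be irreducible. For $f:S\to A$, let $\zeta^f$ be the invariant distribution of $f$, placed on the points $(i,f(i))$. Every $x\in Q$ is a convex combination of occupation measures $x^h$ of proper rules plus a nonnegative combination of the $\zeta^f$.*

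*Proof.* The polyhedron $Q$ is generated by its vertices and extreme rays. At a vertex $x$, the columns of (2.1) indexed by the support are linearly independent, and they vanish outside the rows in $S_x$. So exactly one decision $h(i)$ is used at each $i\in S_x$, and $I-(p_{ij}(h(i)))$ is invertible on $S_x$. Putting $h=0$ elsewhere gives a proper rule with $x=x^h$.

An extreme ray is spanned by a vertex $\zeta$ of the polytope defined by $\zeta\ge0$, $|\zeta|=1$ and (2.1) with $\beta=0$. Adding these flow equations gives $\zeta(\cdot,0)=0$, and shows that they are linearly dependent on the support. The same count therefore leaves one action at each state of $S_\zeta$. This set is closed, so it equals $S$, and $\zeta=\zeta^f$ for some $f$. ∎

A *recurrent class* of a rule is a closed communicating class on which the rule does not stop. For $i$ in such a class, an *excursion* from $i$ is the path up to the first return to $i$. If $\zeta$ is the invariant distribution of the class, an excursion has expected state-action counts $\zeta/\zeta(i)$ and mean length $1/\zeta(i)$.

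**Lemma 2.3.** *The mean length of an excursion is at most $L$. If $p$ has no deterministic cycle, each possible path of an excursion has probability at most $1-\eta$, where*

$$\eta:=1-\max\{p_{ij}(a):p_{ij}(a)<1\}>0 .$$

*Proof.* Let $i$ belong to a recurrent class $R$ of $h$. The rule $\tilde h$ that equals $h$ on $R\setminus\{i\}$ and stops elsewhere is proper. The mean length is $\sum_jp_{ij}(h(i))T_j(\tilde h)\le L$. For the second assertion, a path whose transitions all have probability one would be a deterministic cycle. ∎

**Lemma 2.4.** *Consider independent trials with success probability $q\in(0,1)$. Every real $\mu\ge1/q$ is the mean of a nonrandomized stopping time of the trials.*

*Proof.* Let $\sigma$ be the time of the first success. The numbers $\mathbb P(\sigma=k)$ are positive and tend to zero. A greedy choice therefore gives integers $n_k\ge0$ with $\sum_kn_k\mathbb P(\sigma=k)=\mu-1/q$. Take $\sigma+n_\sigma$. ∎

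## 3 Occupation measures of nonrandomized pairs

In this section the transitions of the process replace external randomization. We use the interval algorithm of Han and Hoshi [11] to make the random choice. The time that this takes is then compensated exactly by Lemma 2.4.

**Theorem 3.1.** *Let $p$ be irreducible and without deterministic cycles. Let $G=(G_1,\dots,G_d)$, $d\ge2$, be linear functionals whose span contains $x\mapsto\sum_{i,a}x(i,a)$. If an occupation measure $x$ satisfies*

$$|x|\ge L\Big(3d+1+\frac1\eta\log\frac d\eta\Big),\tag{3.1}$$

*then some nonrandomized pair has an occupation measure $y$ with $G(y)=G(x)$.*

*Proof.* Apply Lemma 2.2, and then Carathéodory's theorem for cones to the vectors $(G(x^h),1)$ and $(G(\zeta^f),0)$. We obtain

$$y=\sum_{k=1}^{s'}\lambda_kx^{h_k}+\sum_{k=1}^{s}\theta_k\zeta^{f_k},\qquad G(y)=G(x),$$

with nonnegative coefficients, $\sum\lambda_k=1$ and $s+s'\le d+1$. In particular $s\le d$. Since $|y|=|x|$, we have $\sum\theta_k\ge|x|-L$.

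We describe the pair for a given initial state $i$. An excursion from $i$ under $f_k$ is said to be of type $k$. Put $n_k=\theta_k\zeta^{f_k}(i)$. By Lemma 2.3, $n_k\ge\theta_k/L$, so

$$\sum_kn_k\ge3d+\eta^{-1}\log(d/\eta).$$

Number the types so that $n_1$ is largest. Then $n_1\ge3$. The fractional parts of $n_2,\dots,n_s$ and the partial sums of the $\lambda_k$ give at most $d$ points of $(0,1)$. They cut $[0,1)$ into half-open *cells*.

*Step 1.* Make $\lfloor n_1\rfloor-3$ excursions of type 1 and $\lfloor n_k\rfloor$ excursions of each type $k\ge2$, in a fixed order. Their number $n_0$ satisfies

$$n_0\ge\sum_{k=1}^sn_k-d-3\ge\eta^{-1}\log(d/\eta).$$

Along the way define intervals $I_0=[0,1)\supset I_1\supset\cdots$. Divide $I_{n-1}$ into half-open intervals, one for each possible path of the $n$th excursion, with lengths proportional to the probabilities of the paths. Let $I_n$ be the interval of the observed path.

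*Step 2.* Continue this construction with excursions of type 1 until $I_n$ lies in one cell. The possible values of $I_n$ partition $[0,1)$. Each has probability equal to its length, which is at most $(1-\eta)^n$, and at most $d$ of them meet more than one cell. The expected number $e$ of excursions in this step therefore satisfies

$$e\le\sum_{n\ge n_0}d(1-\eta)^n\le\frac d\eta\exp(-\eta n_0)\le1 .$$

The possible final intervals are disjoint and cover $[0,1)$ up to a null set. Hence each cell is selected with probability equal to its length. Let $\omega$ be the left endpoint of the selected cell.

*Step 3.* Make further excursions of type 1, with expected number

$$\mu=n_1-\lfloor n_1\rfloor+3-e\ge2 .$$

Lemma 2.4 does this without randomization. Indeed, either a fixed possible path or its complement has probability $q\in[1/2,1)$, and we call that event a success.

*Step 4.* For each $k\ge2$, make one more excursion of type $k$ if $\omega<n_k-\lfloor n_k\rfloor$. Then follow the rule $h_l$ for which $\lambda_1+\dots+\lambda_{l-1}\le\omega<\lambda_1+\dots+\lambda_l$.

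Every decision is a function of the history. The expected number of excursions of type $k$ is $n_k$, so by the strong Markov property they contribute $n_k\zeta^{f_k}/\zeta^{f_k}(i)=\theta_k\zeta^{f_k}$. The rule $h_l$ is started from $i$ with probability $\lambda_l$. Averaging over $i$ with respect to $\beta$ gives the occupation measure $y$. ∎

Under the same hypotheses on $p$, suppose that **COP** is given $m$ further constraints on expected running and terminal costs. An optimal pair satisfying (3.1) with $d=m+2$ can then be replaced by a nonrandomized one. One may also preserve the whole occupation measure, and for this both hypotheses on $p$ are necessary.

**Corollary 3.1.** *The following are equivalent.*

(i) *$p$ is irreducible and has no deterministic cycle.*

(ii) *There is $\alpha_1$ such that, for every $\beta$, every occupation measure with $|x|\ge\alpha_1$ is generated by a nonrandomized pair.*

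*Proof.* If (i) holds, apply Theorem 3.1 with $G$ the identity and $d=N(K+1)$.

Suppose that there is a deterministic cycle, and start at one of its states. Pairs that use only its transitions can have any mean stopping time in $[1,\infty)$. A nonrandomized one has a deterministic trajectory, so a finite mean stopping time is an integer. Thus (ii) fails.

Suppose that there is no deterministic cycle, but some $f$ has a nonempty closed set $R\neq S$. Let $\beta$ give mass $1/2$ to each of $j\in R$ and $i\notin R$. From $j$, follow $f$ for a large fixed time and stop. From $i$, stop at once with probability $1/2$, and otherwise take an action $a$ once and stop. The only nonzero entries at $i$ are $x(i,a)=1/4$ and $x(i,0)=(1+p_{ii}(a))/4<1/2$. A nonrandomized pair has an entry at $i$ of at least $1/2$, so (ii) fails again. ∎

## 4 Mathematical programming and nonrandomized optimal pair

We return to an arbitrary law of motion. Consider the linear program

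$$\textbf{MP}:\quad\text{Maximize }J(x)\quad\text{subject to }x\in Q,\ |x|\le\alpha .$$

Its feasible set is nonempty and compact. If $\beta$ is strictly positive or $p$ is irreducible, Lemma 2.1 shows that **MP** is equivalent to **COP**, so an optimal pair exists. Without such a hypothesis existence can fail.

**Example 4.1.** Let $S=\{1,2\}$ with one action, $p_{12}=p_{22}=1$, $\beta(1)=1$, $c(1)=0$, $c(2)=1$, $r=0$ and $\alpha>1$. Then

$$J=\mathbb E\tau-1-\mathbb P(\tau>1).$$

Continuing with small probability for a long time shows that the supremum is $\alpha-1$. It is not attained. The solution of **MP** is not accessible here. The proof of [12, Theorem 4.2] misses this case by applying [12, Lemma 3.2] without its finiteness hypothesis.

In the next two lemmas, $x$ is the occupation measure of an optimal pair and $B$ is its support.

**Lemma 4.1.** *Let a pair have an occupation measure $y$ supported in $B$, with $|y|\le\alpha$. If $|y|=|x|$ or $|x|<\alpha$, the pair is optimal.*

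*Proof.* For small $\varepsilon>0$, the measure $x'=x+\varepsilon(x-y)$ belongs to $Q$, has support $B$, and satisfies $|x'|\le\alpha$. By Lemma 2.1 it is an occupation measure. Thus $J(x')\le J(x)$, which gives $J(y)\ge J(x)$. ∎

A rule $h$ is said to be *in $B$* if $(j,h(j))\in B$ for $j\in S_x$ and $h(j)=0$ otherwise. Changing a rule one state at a time is a familiar device for one constraint (cf. [21]). Here the changes must be made at states that are actually visited.

**Lemma 4.2.** *There is a proper rule $h$ in $B$ for which one of the following holds.*

(i) *$T_\beta(h)=|x|$.*

(ii) *There is $(i,a)\in B$, with $i$ visited with positive probability under $h$, such that the rule $h'$ obtained by replacing $h(i)$ by $a$ satisfies $T_\beta(h)<|x|<T_\beta(h')\le\infty$. If $h'$ is not proper, then $i$ belongs to a recurrent class of $h'$.*

*Proof.* For $\lambda<1$, consider minimizing and maximizing $\mathbb E\sum_{t\le\tau}\lambda^{t-1}$ with decisions in $B$. Each of these finite discounted problems has a rule that is optimal from all states of $S_x$ (cf. [15]). Since there are finitely many rules, a fixed minimizer $h_-$ and a fixed maximizer $h_+$ occur along a sequence $\lambda\uparrow1$. Compare them with the pair $\xi$ of Lemma 2.1 and use monotone convergence. It follows that $h_-$ is proper and

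$$T_\beta(h_-)\le|x|\le T_\beta(h_+).$$

Among the proper rules in $B$ with $T_\beta\le|x|$, choose $h$ to differ from $h_+$ in as few states as possible. Suppose that (i) fails. Then $T_\beta(h)\ne T_\beta(h_+)$, so $h(i)\ne h_+(i)$ at some state $i$ visited under $h$. Take $a=h_+(i)$.

If $h'$ is proper, the choice of $h$ gives $T_\beta(h')>|x|$. Otherwise $h'$ has a recurrent class. This class contains $i$, because $h$ has no recurrent class. The two rules agree until the first visit to $i$, so $T_\beta(h')=\infty$. ∎

**Theorem 4.1.** *If **COP** has an optimal pair, it has an optimal stationary pair that randomizes in at most one state, between two elements of $\bar A$. In particular, either its policy or its stopping time is nonrandomized.*

*Proof.* By Lemma 4.1, only case (ii) of Lemma 4.2 needs attention. Let $h^\theta$ follow $h$, except that it takes $a$ at $i$ with probability $\theta$. For $\theta<1$ a stop can be reached from every state, so the mean stopping time is finite and continuous on $[0,1)$. By Fatou's lemma its lower limit as $\theta\uparrow1$ is at least $T_\beta(h')>|x|$. It therefore equals $|x|$ for some $\theta$, and Lemma 4.1 applies. ∎

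When **MP** is equivalent to **COP**, Theorem 4.1 also follows from the classical count of positive variables in a basic solution. We now come to the main theorem.

**Theorem 4.2.** *Suppose that $p$ has no deterministic cycle and $\alpha\ge2L$. If **COP** has an optimal pair, as it does when $\beta$ is strictly positive or $p$ is irreducible, then it has a nonrandomized optimal pair.*

*This pair follows a proper rule except in at most one state, where it chooses between two decisions according to the history. If moreover $p_{jj}(b)>0$ for all $j\in S$ and $b\in A$, the pair can be taken Markov.*

*Proof.* Take $x$ and $h$ as in Lemma 4.2. If $|x|<\alpha$ or $T_\beta(h)=|x|$, then $h$ is optimal by Lemma 4.1. So assume that $|x|=\alpha$ and that case (ii) holds. Since $T_\beta(h')>\alpha>L$, the rule $h'$ is not proper. Hence $i$ lies in a recurrent class $R$ of $h'$. Let $\ell\le L$ be the mean length of an excursion from $i$.

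Consider any pair that follows $h$ except for taking $a$ at some visits to $i$. Let $M$ be the number of those visits, and $M_n$ their number up to time $n$. The function $v(j)=T_j(h)$ satisfies

$$1+\sum_kp_{jk}(h(j))v(k)=v(j),\qquad 1+\sum_kp_{ik}(a)v(k)=v(i)+\ell .$$

The second identity holds because, after $a$ is taken, $h$ returns to $i$ before stopping. Summation over time gives

$$\mathbb E\min(\tau,n)+\mathbb E[v(X_{n+1});\tau>n]=T_\beta(h)+\ell\,\mathbb EM_n .$$

If $\mathbb EM<\infty$, it follows first that $\mathbb E\tau<\infty$, and then that

$$\mathbb E\tau=T_\beta(h)+\ell\,\mathbb EM.\tag{4.1}$$

Such a pair uses only decisions in $B$. By Lemma 4.1, it is enough to find a nonrandomized one with

$$\mathbb EM=\theta:=\frac{\alpha-T_\beta(h)}{\ell}.$$

Note that $\theta\ge L/\ell\ge1$.

*Case 1: the length of an excursion is unbounded.* We choose a set $\mathcal T$ of times recursively, and take $a$ at $i$ exactly at the times in $\mathcal T$. The number $m_t=\mathbb P(X_t=i,\tau\ge t)$ is determined by the choices before $t$. Put $t$ into $\mathcal T$ if and only if

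$$m_t+\sum_{s\in\mathcal T,\ s<t}m_s\le\theta .$$

This defines a nonrandomized Markov pair with $\mathbb EM\le\theta$. By (4.1), $\mathbb E\tau<\infty$, and so $m_t\to0$.

Suppose that $\mathbb EM<\theta$. Then $\mathcal T$ contains all times from some $t_1$ on. It also contains the first $t$ with $m_t>0$, since $\theta\ge1$. With positive probability the excursion begun at that time ends after $t_1$. On this event the process never stops, a contradiction. Hence $\mathbb EM=\theta$.

*Case 2: the length of an excursion is bounded.* The transition graph on $R\setminus\{i\}$ is then acyclic, so the path of an excursion is determined by the set of states it visits. By Lemma 2.3 there are at least two possible paths. Hence some state $j$ is visited in an excursion with probability $q\in(0,1)$, and at most once. Its invariant probability is $q/\ell$. Lemma 2.3, applied at $j$, gives $\ell/q\le L$, and therefore $\theta\ge1/q$.

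Let $u\in(0,1]$ be the probability of visiting $i$ under $h$. Follow $h$ up to the first visit to $i$, make consecutive excursions, and then follow $h$ again. Call an excursion a success if it visits $j$. By Lemma 2.4, the number of excursions can be chosen without randomization to have conditional mean $\theta/u$. Then $\mathbb EM=\theta$.

Finally, suppose that all $p_{jj}(b)$ are positive. We have $R\neq\{i\}$, as there is no deterministic cycle. An excursion can stay arbitrarily long at another state of $R$, so Case 1 applies. ∎

**Proposition 4.1.**

(i) *The factor 2 in Theorem 4.2 cannot be lowered, even for two states and one action.*

(ii) *If $p$ has a deterministic cycle, there are $c,r,\beta$ such that, for every noninteger $\alpha>1$, **COP** has an optimal pair but no nonrandomized one.*

*Proof.* (i) Let $p_{12}=1$, $p_{21}=1-q$ and $p_{22}=q$, with $0<q\le1/2$. Then $L=1+1/(1-q)$. Take $\beta(1)=1$, $c\equiv1$, $r(1)=0$ and $r(2)=1$, so that $J=\mathbb E\tau-\mathbb P(X_\tau=1)$. For $\alpha\ge2$ the optimal pairs are those with $\mathbb E\tau=\alpha$ and $X_\tau=2$ almost surely.

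A nonrandomized pair with $X_\tau=2$ either stops at time 2 or waits at least for the next return to state 2. In the latter case $\mathbb E\tau\ge4-q$. Thus no nonrandomized pair is optimal for $2<\alpha<4-q$, and $(4-q)/L\to2$ as $q\to0$.

(ii) Start at a state of the cycle. Put $r=0$, and let $c$ be 1 on the state-action combinations of the cycle and 0 elsewhere. The optimal pairs are those that use only these combinations until they stop and have $\mathbb E\tau=\alpha$. For a nonrandomized pair of this kind, $\tau$ is a constant integer. ∎

**Remark.** The threshold $2L$ does not involve $\eta$, whereas the threshold of Theorem 3.1 must. In the model of (i) we have $\eta=q$ and $L\le3$, and randomized pairs achieve $\mathbb P(X_\tau=1)=1/2$ with any $\mathbb E\tau\ge3/2$. If a nonrandomized pair achieves it and stops the alternating path at time $t\le\infty$, then $(1-q)^{t-1}\le1/2$. Hence $\mathbb E\tau\ge\sum_{s\le t}(1-q)^{s-1}\ge1/(2\eta)$.

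We next show that, in the presence of a deterministic cycle, no algorithmic criterion can replace Theorem 4.2. We use the following result.

**Conway's theorem** [5]. *Let $g$ map the positive integers to themselves, with $g(n)=\gamma_sn$ for $n\equiv s\pmod b$, where $\gamma_1,\dots,\gamma_b$ are positive rationals. No algorithm decides, given $g$ and a positive integer $\nu$, whether some iterate $g^k(\nu)$, $k\ge1$, equals 1.*

The next lemma allows a single equation to check every step of such an iteration. Put

$$\kappa=\frac{36}{625},\qquad Y_j=\frac{16}{625}\ \ (j\text{ odd}),\qquad Y_j=\frac{81}{625}\ \ (j\text{ even}).$$

**Lemma 4.3.** *Let $M,n\ge0$, $k\ge2$ and $n_1,\dots,n_k\ge1$ be integers, and let $z$ be an integer prime to 6. Put*

$$W_0=6^{-2M-1},\qquad W_j=W_{j-1}\kappa Y_j^{n_j}\quad(1\le j\le k).\tag{4.2}$$

*For $1\le j<k$, let $V_j$ be either $0$ or $W_{j-1}\kappa^2Y_j^{m_j}Y_{j+1}^{m_j'}$ with positive integers $m_j,m_j'$. If*

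$$\sum_{j=1}^{k-1}(V_j-W_{j+1})+n\kappa W_k=z,\tag{4.3}$$

*then $V_j\neq0$, $m_j=n_j$ and $m_j'=n_{j+1}$ for all $j<k$.*

*Proof.* Since $Y_1$ and $Y_2$ are multiplicatively independent, it suffices to show that $V_j=W_{j+1}$ for all $j$. Suppose not, and take the least $j$ for which this fails. Either $V_j=0$, or $V_j/W_{j+1}$ is a nontrivial product of integer powers of $Y_1$ and $Y_2$. Hence we can choose $v$ to be the 2-adic or the 3-adic valuation so that $v(V_j)\ne v(W_{j+1})$, where $v(0)=\infty$.

We have $v(\kappa)=2$ and $v(Y_l)\in\{0,4\}$. The terms $W_l$ and $V_l$ with $l\ge j+2$, and the term $n\kappa W_k$, therefore have valuation greater than $v(W_{j+1})$. The summands of index below $j$ vanish. There remain $W_{j+1}$, $V_j$, $z$ and, if $j+1<k$, $V_{j+1}$.

Now $v(z)=0$, while $v(W_{j+1})$ is odd. For the terms that are present and nonzero,

$$v(V_j)\equiv v(W_{j+1}),\qquad v(V_{j+1})\equiv v(W_{j+1})+2\pmod4 .$$

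So the remaining nonzero terms have pairwise distinct valuations. Once the vanishing summands are removed, the least valuation in (4.3) is attained by exactly one term. This is impossible. ∎

**Theorem 4.3.** *No algorithm decides, from rational data $(p,c,r,\beta,\alpha)$, whether **COP** has a nonrandomized optimal pair. This remains true for instances in which an optimal pair exists, $\alpha\ge2L$, and all deterministic cycles lie at one absorbing state.*

*Proof.* Given $g$ and $\nu$ as in Conway's theorem, we construct such an instance.

*The model.* There are a sink $\dagger$, a trap $*$, and the *nodes* listed below, where $\epsilon\in\{1,2\}$, $\bar\epsilon=3-\epsilon$ and $1\le s\le b$. Each row describes a *move* $e$ available at a node, with a label $\rho(e)$. The probability not listed leads to $\dagger$.

| Node | Label | Successors and probabilities |
|---|---|---|
| $\mathsf O$ | $0$ | $\mathsf O:\ 1/36$ |
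| $\mathsf O$ | $0$ | $\mathsf P_0:\ \kappa Y_1^\nu/6$, and $\mathsf C_1:\ \kappa/6$ |
| $\mathsf P_\epsilon$ | $-1$ | $\mathsf U_\epsilon:\ \kappa$, and $\mathsf C_\epsilon:\ \kappa$ |
| $\mathsf P_\epsilon$ | $-1$ | $\mathsf E:\ \kappa Y_\epsilon$ |
| $\mathsf U_\epsilon$ | $0$ | $\mathsf U_\epsilon:\ Y_\epsilon$ |
| $\mathsf U_\epsilon$ | $0$ | $\mathsf P_{\bar\epsilon}:\ Y_\epsilon$ |
| $\mathsf E$ | $-1$ | $*:\ \kappa$ |
| $\mathsf C_\epsilon$ (one move for each $s$) | $0$ | $\mathsf C_{\epsilon,s}:\ Y_\epsilon^{s}Y_{\bar\epsilon}^{g(s)}$ |
| $\mathsf C_{\epsilon,s}$ | $0$ | $\mathsf C_{\epsilon,s}:\ Y_\epsilon^{b}Y_{\bar\epsilon}^{\gamma_sb}$ |
| $\mathsf C_{\epsilon,s}$ | $0$ | $\mathsf F:\ \kappa$ |
| $\mathsf F$ | $+1$ | none |

The node $\mathsf P_0$ has the two moves of $\mathsf P_2$, but with label $0$. The exponent $\gamma_sb=g(s+b)-g(s)$ is a positive integer.

Let $\sigma(e)$ be the probability that $e$ leads to a node; $\dagger$ and $*$ are not nodes. In every case $\sigma(e)\le1/2$. Choose an integer $C\ge4$ such that all $C\sigma(e)$ are integers. Let $e$ last

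$$t(e)=\rho(e)+C(1-\sigma(e))\ge1$$

steps, by inserting a deterministic chain of $t(e)-1$ new states before its final transition. The sink leads to the trap, and the trap is absorbing. Duplicate actions so that all states have the same action set. Every transition into a node has probability at most $1/2$, so deterministic cycles occur only at $*$.

The process starts at $\mathsf O$. Let $c=0$ at $\dagger$ and $c=1$ elsewhere. Let $r=1$ at $\dagger$ and $*$, and $r=0$ elsewhere. Finally let $\alpha=1+C+z$, where $z\ge5$ is an integer prime to 6 and so large that $\alpha\ge2L$. All these data are computable from $g$ and $\nu$.

*The optimal pairs.* Call a pair *regular* if, almost surely, it stops on arrival at $\dagger$ and otherwise stops only at $*$. For feasible pairs $J\le\mathbb E\tau\le\alpha$, and $J=\mathbb E\tau$ exactly for the regular ones.

For a regular pair, let $y(e)$ be the expected number of executions of $e$, and let $w$ be the expected number of steps from $*$ to $*$. Since $\sigma\le1/2$, we have $\sum_ey(e)\le2$. Exactly one executed move fails to lead to a node, so $\sum_ey(e)(1-\sigma(e))=1$. Consequently $\mathbb E\tau=1+C+\sum_ey(e)\rho(e)+w$, and $\mathbb E\tau=\alpha$ means

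$$\sum_ey(e)\rho(e)+w=z.\tag{4.4}$$

The sum has absolute value at most $2<z$. A regular pair can reach the trap with positive probability, and a randomized stay there then solves (4.4). Hence optimal pairs exist, and they are exactly the regular pairs satisfying (4.4). Each of them reaches the trap with positive probability.

*The nonrandomized pairs.* Call $\mathsf O,\mathsf P_0,\mathsf P_\epsilon,\mathsf U_\epsilon,\mathsf E$ the main nodes. A move has at most one main successor, and the other nodes have no main successor. Under a nonrandomized regular pair, the histories that stay among the main nodes therefore form a single path. If the pair reaches the trap, this path is finite and has the following form.

It makes $M$ loops at $\mathsf O$. It then visits nodes of type $\mathsf P$ with probabilities $W_1,\dots,W_{k-1}$, and $\mathsf E$ with probability $W_k$, where (4.2) holds with

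$$n_1=\nu,\qquad n_k=1 .$$

The integers $n_2,\dots,n_{k-1}\ge1$ count the moves in the successive stays at the nodes $\mathsf U_\epsilon$. The labels on the path contribute $-W_2-\dots-W_k$ to (4.4).

For $1\le j<k$, a side branch enters $\mathsf C_\epsilon$, $\epsilon\equiv j\pmod 2$, with probability $W_{j-1}\kappa$. If the pair always chooses the loop on this branch, the branch contributes $V_j=0$. Otherwise it chooses some $s$ and loops $l$ times, and with $m_j=s+lb$ the branch contributes

$$V_j=W_{j-1}\kappa^2Y_j^{m_j}Y_{j+1}^{g(m_j)} .$$

Only one history enters the trap, so $w=n\kappa W_k$ for an integer $n\ge0$. Thus (4.4) is precisely (4.3). Since different branches have different histories, every choice of $M$, $k$, $n_2,\dots,n_{k-1}$, $m_1,\dots,m_{k-1}$ and $n$ is realized by a nonrandomized regular pair.

If a nonrandomized pair is optimal, Lemma 4.3 gives $n_{j+1}=g(n_j)$ for all $j<k$. Hence $g^{k-1}(\nu)=1$.

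Conversely, suppose that $g^{k-1}(\nu)=1$ with $k\ge2$. Take $n_j=g^{j-1}(\nu)$ and $m_j=n_j$, so that $V_j=W_{j+1}$. For large $M$, the number $1/(\kappa W_k)$ is an integer. Then $n=z/(\kappa W_k)$ solves (4.3), and the corresponding nonrandomized pair is optimal. Conway's theorem completes the proof. ∎

The threshold of Theorem 4.2 is sharp over all models, but a particular problem may need no randomization below it. We close by showing this for the numerical example of [12]. There $S=\{1,2,3,4\}$, $A=\{1\}$, $\beta$ is uniform, $\alpha=3<2L$, and

$$(p_{ij})=\begin{pmatrix}0.3&0.4&0.1&0.2\\0.4&0.1&0.2&0.3\\0.2&0.3&0.4&0.1\\0.3&0.3&0.1&0.3\end{pmatrix}.$$

The pair obtained in [12] stops in state 1, continues in states 3 and 4, and stops in state 2 with probability $129/574$. Its running occupation measure is $(0,\,89/156,\,113/156,\,55/78)$.

State 2 is reached before state 1 with probability $43/82$. From state 2, the probability of returning before visiting state 1 is $76/205$. Consider the paths $i_1\cdots i_n2$ with $n\ge1$ and all $i_k\in\{3,4\}$. Their total probability is $45/164$. One such path has probability at most $0.075\cdot0.4^{n-1}$, while the longer ones together have probability at least

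$$\sum_{k>n}0.15\cdot0.4^{k-1}=0.1\cdot0.4^{n-1}.$$

When the paths are listed by length, each probability is thus at most the sum of the later ones. By Kakeya's greedy argument [14], which selects a term whenever it fits, every number in $[0,45/164]$ is a subsum. Select a set of paths of total probability $43/260$.

Now stop on the first visit to state 1 or on completing a selected path, and continue otherwise. This stopping time is nonrandomized, and

$$x(2,1)=\frac{43/82-43/260}{1-76/205}=\frac{89}{156}.$$

Equation (2.1) gives $x(3,1)=113/156$ and $x(4,1)=55/78$. The pair therefore has the same occupation measure as the randomized pair of [12], and hence the same reward and $\mathbb E\tau=3$.
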